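# Strong convergence of an intermixed method for order-convex G-nonexpansive mappings on convex, Lipschitz connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sripattanet and Kangtunyakarn proved strong convergence of an intermixed method for G-variational inequalities and fixed-point problems in a Hilbert space. Their hypotheses force the graph to be complete. We extend their theorem to graphs with a convex edge set in which any two points are joined by a path of length at most a constant times their distance. We assume that the solution sets are nonempty, that the two coupling constants have product less than one, and that the two operators driving each sequence are G-nonexpansive and both convex, or both concave, for the preorder generated by the edges. This convexity is automatic on a complete graph. Symmetry, transitivity, domination, Property G and edges between solutions are not required. The limit is described by a least-element rule, which can differ from the metric projection. Besides the usual conditions on the weights, we assume that one ratio of weights converges and that the viscosity weights satisfy a variation condition. A single piecewise linear problem in $\mathbb R^3$ shows that this variation condition is necessary for the conclusion.

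**MSC:** 47H09; 47H10; 47H07; 90C33

**Keywords:** Intermixed method; G-nonexpansive mapping; G-κ-strictly pseudocontractive mapping; G-variational inequality; Order-convex mapping

## 1 Introduction

Throughout, $\zeta$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_\zeta$ for the metric projection onto $\zeta$ and $F(T)$ for the fixed-point set of a mapping $T$. Halpern [7] approximated fixed points of a nonexpansive mapping in norm by averaging each iterate with a fixed anchor. Moudafi [12] replaced the anchor by a contraction. Yao, Kang and Li [20] then coupled two such iterations, so that each supplies the anchor of the other, and called the result an intermixed algorithm.

Following Jachymski [8], one may impose the metric inequalities only along the edges of a graph. Let $G$ be a directed graph with $V(G)=\zeta$ whose edge set $E(G)\subseteq\zeta\times\zeta$ contains all loops. A mapping $T:\zeta\to\zeta$ *preserves edges* if $(x,y)\in E(G)$ implies $(Tx,Ty)\in E(G)$.

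**Definition 1.1** ([8, 9, 14, 17]) Each inequality below is required for $(x,y)\in E(G)$ only.

(i) An edge-preserving $T$ is *G-Lipschitz* with constant $a>0$ if $\|Tx-Ty\|\le a\|x-y\|$. It is *G-nonexpansive* if $a=1$ and a *G-contraction* if $a<1$.

(ii) An edge-preserving $\Lambda$ is *G-κ-strictly pseudocontractive*, where $0\le\kappa<1$, if
$$\|\Lambda x-\Lambda y\|^2\le\|x-y\|^2+\kappa\|(I-\Lambda)x-(I-\Lambda)y\|^2 .$$

(iii) A mapping $\mathcal S:\zeta\to H$ is *G-ν-inverse strongly monotone*, where $\nu>0$, if $\langle \mathcal Sx-\mathcal Sy,x-y\rangle\ge\nu\|\mathcal Sx-\mathcal Sy\|^2$.

**Definition 1.2** ([9]) The set $G\text{-}VI(\zeta,\mathcal S)$ consists of the points $x\in\zeta$ such that $\langle \mathcal Sx,y-x\rangle\ge0$ whenever $(x,y)\in E(G)$.

This set contains the solution set $VI(\zeta,\mathcal S)$ of the classical variational inequality, in which $y$ ranges over all of $\zeta$.

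Tiammee, Kaewkhao and Suantai [17] proved Browder and Halpern theorems for G-nonexpansive mappings, and Kangtunyakarn [9] treated G-variational inequalities. Both papers use *Property G*: if a sequence $\{a_n\}\subseteq\zeta$ converges weakly to $x$, then $(a_n,x)\in E(G)$ for infinitely many $n$. When $E(G)$ is convex, this property makes every G-nonexpansive mapping nonexpansive (see Lemmas 2.5 and 2.7). Alfuraidan [2] allows partial orders and obtains weak convergence of Mann's iteration from a point adjacent to its own image. To avoid Property G, Sripattanet and Kangtunyakarn [14] studied the following method.

**Algorithm 1** For $i=1,2$, put
$$W_i=P_\zeta(I-\lambda_i\mathcal S_i),\qquad B_i=\mathcal T_i\big((1-b)I+b\Lambda_i\big).$$
Given $x_0,y_0\in\zeta$, define
$$\begin{cases}x_{n+1}=\delta_nx_n+\eta_nW_1x_n+\mu_nP_\zeta\big(\alpha_nf(y_n)+(1-\alpha_n)B_1x_n\big),\\ y_{n+1}=\delta_ny_n+\eta_nW_2y_n+\mu_nP_\zeta\big(\alpha_ng(x_n)+(1-\alpha_n)B_2y_n\big).\end{cases}\tag{1}$$

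Their convergence theorem [14, Theorem 3.2] assumes that $E(G)$ is convex, symmetric and transitive, and that $(x,x_0)\in E(G)$ for every $x\in\zeta$. Then $(x,x_0)$ and $(x_0,y)$ are edges for all $x,y$, so $E(G)=\zeta\times\zeta$.

**Question 1** Does Algorithm 1 converge strongly from arbitrary starting points on graphs that are not complete, without restrictions on the aperture of the cone of edge directions and without edges between solutions? If so, which solutions does it select?

Some further hypothesis is needed, as Example 4.2 shows. Theorem 3.4 answers the question for convex, Lipschitz connected graphs and nonempty solution sets, when $W_i$ and $B_i$ are G-nonexpansive and both convex, or both concave, for the preorder generated by the edges. Affine mappings have this convexity on every graph, and all mappings have it on the complete graph. Our conditions on $f$, $g$ and the weights are weaker than those of [14], so that theorem is a special case (Corollary 3.5).

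Two new features appear. First, the limit need not be given by metric projections, and it can depend on $\lim\eta_n/\mu_n$. Second, a condition on the variation of $\{\alpha_n\}$ becomes necessary for convergence to this limit (Theorem 3.6), although none is needed for Halpern's iteration with an averaged nonexpansive mapping [15].

Our selection rule is modelled on the vanishing discount theorem of Davini, Fathi, Iturriaga and Zavidovique [6] for convex Hamilton–Jacobi equations, where convexity is also essential [21]. We also borrow Kohlberg's comparison with half-lines [10] and the use of derivatives of convex monotone maps at fixed points, as in Akian and Gaubert [1]. Weights of small variation play a similar role in Renault's work on dynamic programming [13]. Those convergence results rely on finite dimension or compactness, and neither is assumed here. The passage from constant anchors to viscosity terms follows Suzuki [16].

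## 2 Preliminaries

Weak convergence is denoted by $\rightharpoonup$. In this section $\{\alpha_n\}\subseteq[0,1]$ satisfies $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Definition 2.1** A *window* is a finite interval $J$ of indices with $\sum_{n\in J}\alpha_n\le1$. A nonnegative sequence $\{\varepsilon_n\}$ is *negligible* if $\sum_{n\in J}\varepsilon_n\to0$ uniformly over windows $J$ as $\min J\to\infty$.

Summable sequences and sequences that are $o(\alpha_n)$ are negligible. Sums of negligible sequences are negligible, and $\{\varepsilon_{n+1}\}$ is negligible if $\{\varepsilon_n\}$ is. Part (ii) of the next lemma is a variant of the subsequence technique of Maingé [11].

**Lemma 2.2** *Let $\xi\alpha_n\le\beta_n\le\alpha_n$ for some $\xi>0$.*

(i) *Let $s_0\ge0$, $\varepsilon_n\ge0$ and $s_{n+1}=(1-\beta_n)s_n+\varepsilon_n$. Then $s_n\to0$ if and only if $\{\varepsilon_n\}$ is negligible.*

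(ii) *Let $0\le r_n\le b_n-b_{n+1}+M\alpha_n$, with $\{b_n\}$ bounded. Then $\liminf r_n=0$. Suppose also that $\varepsilon\ge0$, that $\{e_n\}$ is bounded, and that $\limsup_j e_{n_j}\le\varepsilon$ whenever $r_{n_j}\to0$. If $s_{n+1}\le(1-\beta_n)s_n+\beta_ne_n$, then $\limsup s_n\le\varepsilon$.*

*Proof* (i) Divide the large indices into consecutive windows on which $\sum\alpha_n\ge1/2$. If $\{\varepsilon_n\}$ is negligible, then across each window $s_n$ is multiplied by at most $e^{-\xi/2}$ and increased by $o(1)$. Inside the window it exceeds its initial value by at most $o(1)$. Hence $s_n\to0$. Conversely, on a late window $J$ we have $1-\beta_n\ge e^{-2\alpha_n}$, so $s_{1+\max J}\ge e^{-2}\sum_{n\in J}\varepsilon_n$.

(ii) The Cesàro means of $\{r_n\}$ tend to zero, so $\liminf r_n=0$. Given $\varepsilon'>0$, there is $\tau>0$ such that $e_n\le\varepsilon+\varepsilon'$ for all large $n$ with $r_n<\tau$. The sums of $r_n$ over windows are uniformly bounded, so each window contains boundedly many indices with $r_n\ge\tau$. Therefore
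$$\sum_{n\in J}\beta_n(e_n-\varepsilon)_+\le\varepsilon'+o(1)\qquad(\min J\to\infty).$$
Thus $\{\beta_n(e_n-\varepsilon)_+\}$ is negligible, and comparison with (i) gives $(s_n-\varepsilon)_+\to0$. □

**Lemma 2.3** ([3]; see also [4]) *Let $T$ be a nonexpansive self-mapping of a closed convex subset of a uniformly convex Banach space. Then $F(T)$ is closed and convex. If $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$, then $Tv=v$.*

A *path* is a finite sequence of vertices in which consecutive vertices are joined by an edge in at least one direction. Its *length* is the sum of the norms of its steps. The graph is *connected* if any two vertices are joined by a path. We use two assumptions.

- **(G1)** $G$ is *convex*: $E(G)$ is a convex subset of $H\times H$.
- **(G2)** $G$ is *Lipschitz connected*: there is $c\ge1$ such that any $x,y\in\zeta$ are joined by a path of length at most $c\|x-y\|$.

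**Definition 2.4** Assume (G1). Let $K_0=\{t(y-x):t\ge0,\ (x,y)\in E(G)\}$, which is a convex cone, and let $K$ be its closure. Write $x\preceq y$ if $y-x\in K$. A mapping $T$ on a convex set is *G-convex* if
$$T((1-t)x+ty)\preceq(1-t)Tx+tTy$$
for all $x,y$ in its domain and all $t\in[0,1]$. It is *G-concave* if the reverse relation holds.

Let $X$ be the closed linear span of $\zeta-\zeta$. In the usual situations (G2) is just connectedness.

**Lemma 2.5** *Assume* (G1). *Then* (G2) *holds in each of the following cases:*

(i) *$G$ is connected and $\dim X<\infty$;*

(ii) *$G$ is connected, $E(G)$ is closed, and $\zeta$ has nonempty interior;*

(iii) *Property G holds. In this case $K=X$.*

*Proof* In case (iii), apply Property G to $x+(y-x)/n$. By convexity, $(x+t(y-x),x)\in E(G)$ for all small $t>0$. Thus $\zeta-\zeta\subseteq K_0$ and $K=X$. Each component of $G$ meets every segment in a relatively open set, so $G$ is connected.

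In all three cases, connectedness gives $\zeta-\zeta\subseteq K_0-K_0$. We claim that there is $c_0$ such that each $v\in\zeta-\zeta$ equals $k-l$, with $k,l\in K_0$ and $\|k\|+\|l\|\le c_0\|v\|$. This is clear in (iii), and in (i) it follows by decomposing the vectors of a basis. In (ii), the sets
$$K_m=\{m(y-x):(x,y)\in E(G),\ \|x\|,\|y\|\le m\}\qquad(m\ge1)$$
are convex and weakly compact, and $H=\bigcup_m(K_m-K_m)$. By Baire's theorem, one of the symmetric convex sets $K_m-K_m$ contains a ball about $0$. This proves the claim.

Let $x\ne y$ and write $y-x=k-l$ in this way. Take the midpoint $p$ of the initial points of two edges with directions $k$ and $l$, using a loop for a zero direction. Then $(p,p+tk)$ and $(p,p+tl)$ are edges for all small $t\ge0$. Fix $\varepsilon\in(0,1)$ and put
$$w_j=(1-\varepsilon)\big(x+\tfrac jm(y-x)\big)+\varepsilon p\qquad(0\le j\le m).$$
For large $m$, both $w_j$ and $w_{j+1}$ are joined by an edge to
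$$w_j+(1-\varepsilon)k/m=w_{j+1}+(1-\varepsilon)l/m .$$
This gives a path from $w_0$ to $w_m$ of length at most $c_0\|x-y\|$. Shrink fixed paths from $x$ to $p$ and from $y$ to $p$ by the factor $\varepsilon$, about $x$ and $y$ respectively. We obtain paths from $x$ to $w_0$ and from $y$ to $w_m$ of length $O(\varepsilon)$. Hence (G2) holds with $c=c_0+1$. □

From now on, (G1) and (G2) are assumed. Separating the forward and backward steps of a path, and then scaling and taking weak limits, we find that every $v\in X$ can be written as
$$v=k-l,\qquad k,l\in K,\qquad\|k\|+\|l\|\le c\|v\|.\tag{2}$$
Put $d(v)=\operatorname{dist}(v,K)$, a subadditive function. Applying (2) to $v-P_Kv$ gives another decomposition,
$$v=k-l,\qquad k,l\in K,\qquad\|l\|\le c\,d(v).\tag{3}$$

Let $L=K\cap(-K)$, and let $\Pi$ be the orthogonal projection of $X$ onto $X\cap L^\perp$. Define
$$\sigma(v)=\inf\{\|w\|:w+v\in K,\ w-v\in K\},\qquad N(v)=\big(\|v\|^2+\sigma(v)^2\big)^{1/2}.$$
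Let $\mathcal A$ be the set of bounded linear operators $A$ on $X$ such that $Ak\in K$ and $\|Ak\|\le\|k\|$ for all $k\in K$. By (2), these operators have norm at most $c$. The set $\mathcal A$ contains $I$, is convex, is closed under products, and is compact in the weak operator topology.

**Lemma 2.6** *Let $v\in X$, $k\in K$ and $A\in\mathcal A$.*

(i) *$\sigma$ is a seminorm with kernel $L$. Moreover, $d(\pm v)\le\sigma(v)\le c\|v\|$ and $\sigma(k)\le\|\Pi k\|$.*

(ii) *$\sigma(Av)\le\sigma(v)$, $N(Av)\le N(v)$ and $\|\Pi Ak\|\le\|\Pi k\|$.*

(iii) *$N$ is an equivalent uniformly convex norm on $X$, and every convex combination satisfies*
$$N\Big(\sum_it_iv_i\Big)^2\le\sum_it_iN(v_i)^2-\sum_{i<j}t_it_j\|v_i-v_j\|^2.\tag{4}$$

(iv) *If $\{v_n\}$ is bounded and $\sigma(v_n)\to0$, then $\Pi v_n\rightharpoonup0$.*

(v) *If a bounded net $\{v_\iota\}$ is decreasing for $\preceq$ and has $v$ as a weak cluster point, then $\sigma(v_\iota-v)\to0$.*

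*Proof* (i) The seminorm properties hold because $K$ is a convex cone. The bound $d(\pm v)\le\sigma(v)$ is immediate from the definition. Together with the choice $w=0$, it identifies the kernel. For the other bounds, take $w=k+l$ in (2), and take $w=\Pi k$, which lies in $K+L=K$.

(ii) If $w\pm v\in K$, then $w\in K$ and $Aw\pm Av\in K$. This gives the first inequality. The second follows from the parallelogram law in the form
$$N(v)^2=2\inf\{\|k\|^2+\|l\|^2:v=k-l,\ k,l\in K\}.$$
Finally, $AL\subseteq L$, so $\Pi Ak=\Pi A\Pi k$, and $\Pi k\in K$.

(iii) Inequality (4) is an identity for $\|\cdot\|^2$, and $\sigma^2$ is convex. Equivalence of the norms follows from (i), and uniform convexity then follows from (4).

(iv) Since $\sigma$ is weakly lower semicontinuous, all weak cluster points lie in $L$.

(v) By Mazur's theorem, some convex combination $\bar v$ of terms of the net satisfies $\|\bar v-v\|<\varepsilon$. Eventually $v\preceq v_\iota\preceq\bar v$. The choice $w=\bar v-v$ then gives $\sigma(v_\iota-v)<\varepsilon$. □

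The next lemma is a mean value theorem in the spirit of Clarke [5]. It turns information along edges into information about all pairs of points.

**Lemma 2.7** *Let $T:\zeta\to\zeta$ be G-Lipschitz with constant $a$. For all $x,y\in\zeta$ there is $A\in\mathcal A$ with $Ty-Tx=aA(y-x)$.*

*Proof* By (G2), $T$ is $ac$-Lipschitz. We may assume $x\ne y$. Let $Z\subseteq\zeta$ be a finite set containing $x$ and $y$, let $P$ be its convex hull, and let $Y=\operatorname{span}(P-P)$. Choose a smooth probability density $\varphi$ on the affine hull of $P$, with compact support in the relative interior of $P$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\operatorname{diam}P\le1/|Z|$, and put
$$T_Z(z)=\int T\big((1-\varepsilon)z+\varepsilon w\big)\varphi(w)\,dw .$$
A change of variables shows that $T_Z$ is smooth on a relative neighborhood of $P$. On $P$, its derivative $\mathrm dT_Z$ has norm at most $ac$, and $\|T_Z-T\|\le ac/|Z|$.

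Let $(z_1,z_2)\in E(G)$ with $z_1,z_2\in Z$, and put $k=z_2-z_1$. A relative interior point $z'$ of $P$ has the form $(1-r)z''+rz_1$ with $z''\in P$ and $r>0$, and $r$ can be chosen uniformly on compact subsets of the relative interior. By (G1), $(z',z'+tk)\in E(G)$ for $0\le t\le r$. Taking difference quotients under the integral, we obtain
$$\mathrm dT_Z(z)k\in K,\qquad\|\mathrm dT_Z(z)k\|\le a\|k\|\qquad(z\in P).$$
Define an operator on $X$ by
$$A_Z=a^{-1}\int_0^1\mathrm dT_Z(x+s(y-x))P_Y\,ds .$$
Then $\|A_Z\|\le c$ and $aA_Z(y-x)=T_Zy-T_Zx$.

Let $A$ be a weak operator cluster point of $\{A_Z\}$ as $Z$ increases. Then $aA(y-x)=Ty-Tx$. Also $Ak\in K$ and $\|Ak\|\le\|k\|$ for every edge vector $k$. By homogeneity and continuity, this holds for all $k\in K$. □

Let $C$ be a closed convex subset of the affine space $\zeta+X$. Call $T:C\to C$ *admissible* if for all $x,y\in C$ there is $A\in\mathcal A$ with $Ty-Tx=A(y-x)$. Admissible mappings preserve $\preceq$ and are nonexpansive for $N$, so Lemma 2.3 applies to them. Their convex combinations are admissible. By Lemma 2.7, every G-nonexpansive mapping is admissible.

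**Lemma 2.8** (compare [14, Lemmas 2.10 and 2.11]) *Let $\mathcal T$ be G-nonexpansive, $\Lambda$ be G-κ-strictly pseudocontractive, and $\mathcal S$ be G-ν-inverse strongly monotone. Let $0<b<1-\kappa$ and $0<\lambda\le2\nu$.*

(i) *The mapping $B=\mathcal T((1-b)I+b\Lambda)$ is G-nonexpansive. If $F(\mathcal T)\cap F(\Lambda)\ne\emptyset$, then $F(B)=F(\mathcal T)\cap F(\Lambda)$. If $\mathcal T$ and $\Lambda$ are G-convex, so is $B$.*

(ii) *The mapping $W=P_\zeta(I-\lambda\mathcal S)$ has $F(W)=VI(\zeta,\mathcal S)$. If it preserves edges, it is G-nonexpansive.*

*Proof* (i) By (G1), $\Lambda_t=(1-t)I+t\Lambda$ preserves edges for $t\in[0,1]$. On an edge,
$$\|\Lambda_tx-\Lambda_ty\|^2\le\|x-y\|^2-t(1-\kappa-t)\|(I-\Lambda)x-(I-\Lambda)y\|^2 .$$
Thus $\Lambda_t$ is G-nonexpansive for $t\le1-\kappa$, and so is $B$.

Write $\Lambda_b=(1-r)I+r\Lambda_{1-\kappa}$ with $0<r<1$. If $x\in F(B)$ and $p\in F(\mathcal T)\cap F(\Lambda)$, then (4) gives
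$$N(x-p)^2\le N(\Lambda_bx-p)^2\le N(x-p)^2-r(1-r)\|x-\Lambda_{1-\kappa}x\|^2 .$$
Hence $\Lambda x=x$, and then $\mathcal Tx=x$. The reverse inclusion is clear. The assertion on convexity holds because $\mathcal T$ preserves $\preceq$.

(ii) The first assertion is the variational characterization of $P_\zeta$. On an edge,
$$\|Wx-Wy\|^2\le\|x-y\|^2-\lambda(2\nu-\lambda)\|\mathcal Sx-\mathcal Sy\|^2 .\qquad\square$$

## 3 Main results

The weights $\delta_n,\eta_n,\mu_n,\alpha_n\in[0,1]$ are subject to the following conditions.

- **(C1)** $\delta_n+\eta_n+\mu_n=1$ and $\delta_n,\eta_n,\mu_n\ge\xi$ for some $\xi>0$.
- **(C2)** $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
- **(C3)** $\theta_n:=\eta_n/\mu_n$ converges to a limit $\theta$, which is positive by (C1).
- **(C4)** $\{|\alpha_{n+1}-\alpha_n|\}$ is negligible.

Condition (C4) follows from Wittmann's condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$ [18], and also from Xu's condition $\alpha_{n+1}/\alpha_n\to1$ [19].

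We first consider one sequence with a constant anchor. A *system* $(C,W,B)$ consists of a closed convex set $C\subseteq\zeta+X$ and admissible G-convex mappings $W,B:C\to C$ such that $F:=F(W)\cap F(B)\ne\emptyset$. Put
$$D=\theta(I-W)+(I-B),\qquad V=\frac{\theta W+B}{1+\theta}.$$
The mapping $D$ is G-concave. Let $\Gamma$ be the smallest closed convex cone containing $D(C)$ and $-K$. For $u\in C$, define
$$F[u]=\{p\in F:u-p\in\Gamma\},\qquad F_*[u]=\{q\in F[u]:q\preceq p\text{ for all }p\in F[u]\}.$$
Proposition 3.3 shows that $F_*[u]$ is nonempty, closed and convex. The *selection map* of the system is
$$Qu=P_{F_*[u]}u.\tag{5}$$
For a G-concave pair, we define $Q$ after reversing all edges. This replaces $K$ by $-K$ and does not change $\mathcal A$, $\sigma$ or $N$.

Put $\beta_n=\mu_n\alpha_n$, and define the admissible mappings
$$V_n=\frac{\delta_nI+\eta_nW+\mu_n(1-\alpha_n)B}{1-\beta_n}.$$
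The *anchored sequence* of $u$ is
$$z_0=u,\qquad z_{n+1}=(1-\beta_n)V_nz_n+\beta_nu.\tag{6}$$
For $t>0$, Banach's contraction principle in the norm $N$ gives a unique $u_t\in C$ with
$$u_t=(1-\tau)Vu_t+\tau u,\qquad\tau=\frac t{1+\theta+t}.\tag{7}$$
Equation (7) is equivalent to $Du_t=t(u-u_t)$. Nonexpansiveness gives
$$N(z_n-p)\le N(u-p),\qquad N(u_t-p)\le N(u-p)\qquad(p\in F).\tag{8}$$

The main theorem rests on three propositions. Primes denote the objects attached to a system $(C',W',B')$.

**Proposition 3.1** *Let $(C,W,B)$ be a system and $q\in F$. Let $C'$ be the closure of $C_q=\{q+r(x-q):r>0,\ x\in C\}$. For $T\in\{W,B\}$, $x\in C_q$ and small $t>0$, put*
$$T_tx=q+\frac{T(q+t(x-q))-q}{t}.$$
*There is a system $(C',W',B')$, called a tangent system at $q$, such that:*

(i) *$\sigma(T_tx-T'x)\to0$ as $t\downarrow0$, for $x\in C_q$;*

(ii) *$T'x\preceq Tx$ for $x\in C$;*

(iii) *$F\subseteq F'$ and $\Gamma'\subseteq\Gamma$;*

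(iv) *$u_t'\preceq u_t$ and $z_n'\preceq z_n$ for every $u\in C$.*

*Proof* We have $T_tx\in C_q$ and $\|T_tx-q\|\le c\|x-q\|$. Since $T$ is G-convex and fixes $q$, the family $T_tx$ decreases for $\preceq$ as $t\downarrow0$. Let $T'x$ be the weak limit of $T_{1/m}x$ along a fixed free ultrafilter on $\mathbb N$. Lemma 2.6(v) gives (i). For $x\in C$ we have $T_1x=Tx$, which gives (ii).

For $x,y\in C_q$ and small $t$, we have $T_ty-T_tx\in\{A(y-x):A\in\mathcal A\}$. Compactness of $\mathcal A$ gives the same property for $T'$. Since $K$ is weakly closed, $T'$ is G-convex. Both properties pass to the Lipschitz extension $T':C'\to C'$.

If $p\in F$, then $[q,p]\subseteq F$, so $T_tp=p$ for $t\le1$. Thus $F\subseteq F'$. For $x\in C_q$, the vector $D'x$ is a weak limit of the vectors $t^{-1}D(q+t(x-q))\in\Gamma$. By continuity $D'(C')\subseteq\Gamma$, which proves (iii).

By (7), there is $A\in\mathcal A$ such that
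$$u_t-u_t'=(1-\tau)A(u_t-u_t')+(1-\tau)(Vu_t-V'u_t).$$
The last term lies in $K$ by (ii). The operator $(I-(1-\tau)A)^{-1}=\sum_{j\ge0}(1-\tau)^jA^j$ preserves $K$, and the series converges because $\|A^j\|\le c$. Hence $u_t'\preceq u_t$. Finally, $z_n'\preceq z_n$ implies $V_n'z_n'\preceq V_n'z_n\preceq V_nz_n$, so (iv) follows by induction. □

Given a tangent system at $q$, call a point $\hat u$ *attainable at $q$* if
$$\hat u=q+s^{-1}D'x\qquad\text{for some }x\in C_q,\ s>0 .$$
Such a point need not belong to $C$.

**Proposition 3.2** *Assume* (C1)–(C4). *Let $u\in C$, let $\hat u$ be attainable at $q\in F$, and write $\hat u-u=k-l$ with $k,l\in K$.*

(i) *For small $t$, we have $q-u_t=k(t)-l(t)+h(t)$, where $k(t),l(t)\in K$ and*
$$\|k(t)\|\le\|k\|,\quad\|l(t)\|\le\|l\|,\quad\|\Pi k(t)\|^2\le\langle\Pi k,k(t)\rangle .$$
*As $t\downarrow0$, $\sigma(h(t))\to0$ and $\Pi h(t)\rightharpoonup0$.*

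(ii) *For large $n$, we have $q-z_n=k_n-l_n+h_n$, where $k_n,l_n\in K$ and*
$$\|k_n\|\le\|k\|,\quad\|l_n\|\le\|l\|,\quad\sigma(k_n-l_n)\le\sigma(\hat u-u),$$
$$\|\Pi k_{n+1}\|^2\le(1-\beta_n)\|\Pi k_n\|^2+2\beta_n\langle\Pi k,k_{n+1}\rangle.\tag{9}$$
*Moreover, $\sigma(h_n)\to0$ and $\Pi h_n\rightharpoonup0$.*

*Proof* Write $\hat u=q+s^{-1}D'x$, and put $w(t)=q+(t/s)(x-q)$. This point lies in $C$ for small $t\ge0$. For $T\in\{W,B\}$,
$$\frac{w(t)-Tw(t)}t=\frac{x-T_{t/s}x}s\longrightarrow\frac{x-T'x}s\quad\text{in the seminorm }\sigma.\tag{10}$$

(i) Put $a(t)=w(t)+t^{-1}Dw(t)$. By (10), $\sigma(a(t)-\hat u)\to0$. Moreover, $w(t)=(1-\tau)Vw(t)+\tau a(t)$. Choose $A\in\mathcal A$ with $Vw(t)-Vu_t=A(w(t)-u_t)$. Subtracting (7) gives
$$w(t)-u_t=R(a(t)-u),\qquad R=\tau\sum_{j\ge0}(1-\tau)^jA^j\in\mathcal A.$$
Set
$$k(t)=Rk,\qquad l(t)=Rl,\qquad h(t)=R(a(t)-\hat u)+q-w(t).$$
Then $\sigma(h(t))\to0$. Since $k(t)=(1-\tau)Ak(t)+\tau k$, Lemma 2.6(ii) yields
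$$\|\Pi k(t)\|^2\le(1-\tau)\|\Pi k(t)\|^2+\tau\langle\Pi k,k(t)\rangle,$$
which is the stated inequality.

(ii) For $n\ge n_0$, with $n_0$ large, put
$$w_n=w(\alpha_n),\qquad e_n=w_{n+1}-(1-\beta_n)V_nw_n-\beta_n\hat u .$$
A direct calculation gives
$$e_n=\frac{\alpha_{n+1}-\alpha_n}s(x-q)+\mu_n\big[\theta_n(I-W)w_n+(1-\alpha_n)(I-B)w_n-\alpha_n(\hat u-w_n)\big].$$
The bracket vanishes if $\alpha_n=0$. By (10) and (C3), it is $o(\alpha_n)$ in the seminorm $\sigma$. Hence $\{\sigma(e_n)\}$ is negligible by (C4).

Choose $A_n\in\mathcal A$ with $V_nw_n-V_nz_n=A_n(w_n-z_n)$. Starting from $k_{n_0}=l_{n_0}=0$, define
$$k_{n+1}=(1-\beta_n)A_nk_n+\beta_nk,\qquad l_{n+1}=(1-\beta_n)A_nl_n+\beta_nl.$$
By induction, $k_n,l_n\in K$ and the three bounds hold. Inequality (9) follows from Lemma 2.6(ii) and
$$\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle.\tag{11}$$
The vectors $v_n=w_n-z_n-k_n+l_n$ satisfy $v_{n+1}=(1-\beta_n)A_nv_n+e_n$. So $\sigma(v_n)\to0$ by Lemma 2.2(i), and we take $h_n=v_n+q-w_n$.

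In both parts the remainder $h$ is bounded, because the other terms of the decomposition are. Lemma 2.6(iv) gives the assertions on weak convergence. □

**Proposition 3.3** *Assume* (C1)–(C4). *Let $(C,W,B)$ be a system, let $u\in C$, and let $q$ be a weak cluster point of $u_t$ as $t\downarrow0$.*

(i) *We have $q\in F_*[u]=F\cap(q+L)$ and $d(q-z_n)\to0$.*

(ii) *For a tangent system at $q$ and every $s>0$, the point $u+q-u_s'$ is a norm limit of points attainable at $q$.*

(iii) *There is $M>0$ such that, for every $\varepsilon>0$, some $\hat u$ attainable at $q$ satisfies $\hat u-u=k-l$ with $k,l\in K$, $\|k\|\le M$ and $\|l\|\le\varepsilon$.*

(iv) *We have $\sigma(u_t-q)\to0$ as $t\downarrow0$.*

*Proof* (i) Let $p\in F[u]$ and $\varepsilon>0$. There are finitely many $x_i\in C$ and $r_i>0$, and some $k_0\in K$, such that
$$\Big\|\sum_ir_iDx_i-k_0-(u-p)\Big\|<\varepsilon.$$
Put $s=(\sum_i r_i)^{-1}$ and $x=s\sum_i r_ix_i\in C$, and take a tangent system at $p$. By Proposition 3.1(ii) and the concavity of $D$,
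$$s^{-1}D'x\succeq s^{-1}Dx\succeq\sum_ir_iDx_i .$$
Thus $\hat u=p+s^{-1}D'x$ is attainable at $p$ and satisfies $d(\hat u-u)<\varepsilon$. Apply Proposition 3.2 at $p$, with the decomposition (3). Since $d\le\sigma$ and $\varepsilon$ is arbitrary, we obtain
$$d(p-u_t)\to0,\qquad d(p-z_n)\to0\qquad(p\in F[u]).\tag{12}$$

Next, $F(V)=F$. Indeed, if $Vx=x$ and $p\in F$, then (4) applied to $Wx-p$ and $Bx-p$ gives $Wx=Bx$, so both equal $x$. Since $u_t-Vu_t\to0$, Lemma 2.3 gives $q\in F$. Also $u-u_t=t^{-1}Du_t\in\Gamma$, so $q\in F[u]$.

By (12) and the weak lower semicontinuity of $d$, we have $q\preceq p$ for all $p\in F[u]$. Any two least elements differ by an element of $L$, and $\Gamma+L=\Gamma$. Hence $F_*[u]=F\cap(q+L)$, and (i) follows. The argument applies to every weak cluster point of $u_t$, so
$$\Pi(u_t-q)\rightharpoonup0.\tag{13}$$

(ii) By (7) for the tangent system, $q+s^{-1}D'u_s'=u+q-u_s'$. Approximate $u_s'\in C'$ by points of $C_q$ and use the continuity of $D'$.

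(iii) By (8), $\|q-u_s'\|\le N(u-q)$. By Proposition 3.1(iv) and (12),
$$d(q-u_s')\le d(q-u_s)\to0\qquad(s\downarrow0).$$
The assertion follows from (ii) and (3), with $M=N(u-q)+2$.

(iv) Apply Proposition 3.2(i) to a point supplied by (iii). Since $k(t)=q-u_t+l(t)-h(t)$, relation (13) gives
$$\limsup_{t\downarrow0}\|\Pi k(t)\|^2\le\limsup_{t\downarrow0}\langle\Pi k,k(t)\rangle\le M\varepsilon .$$
By Lemma 2.6(i), $\limsup_{t\downarrow0}\sigma(q-u_t)\le\sqrt{M\varepsilon}+\varepsilon$. Let $\varepsilon\to0$. □

**Theorem 3.4** *Let $\zeta$ be a nonempty closed convex subset of a real Hilbert space, and let $G$ be a directed graph on $\zeta$ that contains all loops and satisfies* (G1) *and* (G2). *For $i=1,2$, let $\mathcal T_i$ be G-nonexpansive, $\Lambda_i$ be G-$\kappa_i$-strictly pseudocontractive, and $\mathcal S_i$ be G-$\nu_i$-inverse strongly monotone. Define $W_i$ and $B_i$ as in Algorithm 1, with $0<b<1-\max\{\kappa_1,\kappa_2\}$ and $0<\lambda_i\le2\nu_i$. Assume that:*

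(a) *for each $i$, $W_i$ preserves edges and $\mathfrak F_i:=F(B_i)\cap VI(\zeta,\mathcal S_i)\ne\emptyset$;*

(b) *for each $i$, the mappings $W_i$ and $B_i$ are both G-convex or both G-concave;*

(c) *$f,g:\zeta\to\zeta$ are G-Lipschitz with constants satisfying $a_fa_g<1$;*

(d) *the weights satisfy* (C1)–(C4).

*Let $Q_i:\zeta\to\mathfrak F_i$ be the selection map* (5) *of $(\zeta,W_i,B_i)$. Then exactly one pair $(x^*,y^*)$ satisfies*
$$x^*=Q_1f(y^*),\qquad y^*=Q_2g(x^*).\tag{14}$$
*For all $x_0,y_0\in\zeta$, the sequences* (1) *converge strongly to $x^*$ and $y^*$, respectively.*

*Proof* We proceed in five steps. In the first four, we fix $i$, omit it from the notation, and show that the anchored sequence (6) of any $u\in\zeta$ converges to $Qu$. After reversing the edges if necessary, $(\zeta,W,B)$ is a system with $F=\mathfrak F_i$, by Lemmas 2.7 and 2.8. Let $q$ be as in Proposition 3.3.

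*Step 1: Weak cluster points along subsequences with small residuals lie in $F$.*

Put
$$r_n=\delta_n\eta_n\|z_n-Wz_n\|^2+\delta_n\mu_n(1-\alpha_n)\|z_n-Bz_n\|^2 .$$
The point $z_{n+1}$ is a convex combination of $z_n$, $Wz_n$, $Bz_n$ and $u$. By (4),
$$r_n\le N(z_n-q)^2-N(z_{n+1}-q)^2+\alpha_nN(u-q)^2 .$$
In view of (8), Lemma 2.2(ii) applies to $\{r_n\}$. If $r_{n_j}\to0$, then both residuals tend to zero along $\{n_j\}$, and so does $z_{n_j+1}-z_{n_j}$. By Lemma 2.3, every weak cluster point of $\{z_{n_j+1}\}$ lies in $F$.

*Step 2: We show that $\operatorname{dist}(u-z_n,\Gamma)\to0$.*

We construct a sequence of systems, all with the anchor $u$. System $0$ is $(\zeta,W,B)$, and $q^0=q$. System $j+1$ is a tangent system of system $j$ at $q^j$, and $q^{j+1}$ is a weak cluster point of its curve (7). Write $u_t^j$, $z_n^j$ and $\Gamma^j$ for the objects of system $j$.

By Proposition 3.1(iii), $q$ is a common fixed point in every system. So (8) gives $N(q^j-q)\le N(u-q)$. By Propositions 3.1(iv) and 3.3(iv), we have $u_t^{j+1}\preceq u_t^j$ and $\sigma(u_t^j-q^j)\to0$. Since $d\le\sigma$, it follows that $q^{j+1}\preceq q^j$. Lemma 2.6(v) now gives
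$$\sigma(q^j-q^{j+1})\to0.\tag{15}$$

Propositions 3.2(ii) and 3.3(ii), applied to system $j$, show that
$$\limsup_n\sigma(q^j-z_n^j)\le\sigma(q^j-u_s^{j+1})\qquad(s>0).$$
Letting $s\downarrow0$, we obtain
$$\limsup_n\sigma(q^j-z_n^j)\le\sigma(q^j-q^{j+1}).\tag{16}$$

Now write
$$u-z_n=(u-q^j)+(z_n^j-z_n)+(q^j-z_n^j).$$
The first term lies in $\Gamma^j\subseteq\Gamma$. The second lies in $-K\subseteq\Gamma$, by Proposition 3.1(iv). The third is within distance $\sigma(q^j-z_n^j)$ of $-K$. The claim follows from (15) and (16).

*Step 3: We show that $\sigma(z_n-q)\to0$.*

Suppose that $r_{n_j}\to0$, and let $z$ be a weak cluster point of $\{z_{n_j+1}\}$. Steps 1 and 2 give $z\in F[u]$, so $q\preceq z$. Since $d(q-z_n)\to0$, we also have $z\preceq q$. Therefore
$$z\in F\cap(q+L)=F_*[u].\tag{17}$$
In particular, $\Pi(q-z_{n_j+1})\rightharpoonup0$.

Given $\varepsilon>0$, choose $k,l$ by Proposition 3.3(iii) and apply Proposition 3.2(ii). Since $k_n=q-z_n+l_n-h_n$, we have
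$$\limsup_j\langle\Pi k,k_{n_j+1}\rangle\le M\varepsilon\qquad\text{whenever }r_{n_j}\to0 .$$
Inequality (9) and Lemma 2.2(ii) yield $\limsup\|\Pi k_n\|^2\le2M\varepsilon$. Hence
$$\limsup_n\sigma(q-z_n)\le\sqrt{2M\varepsilon}+\varepsilon .$$
As $M$ does not depend on $\varepsilon$, the claim follows.

*Step 4: We show that $z_n\to Qu$.*

Put $p=Qu$. Since $p-q\in L$, Step 3 gives $\sigma(z_n-p)\to0$. Every seminorm satisfies $\sigma(v+w)^2\le\sigma(v)^2+2\sigma(w)\sigma(v+w)$. Add this inequality to (11), with $v=(1-\beta_n)(V_nz_n-p)$ and $w=\beta_n(u-p)$. We obtain
$$N(z_{n+1}-p)^2\le(1-\beta_n)N(z_n-p)^2+2\beta_n\big[\langle u-p,z_{n+1}-p\rangle+\sigma(u-p)\sigma(z_{n+1}-p)\big].$$
The bracket is bounded. By (17) and the characterization of $P_{F_*[u]}$, its upper limit is nonpositive along every subsequence with $r_{n_j}\to0$. Lemma 2.2(ii) gives $z_n\to p$.

*Step 5: We pass to the intermixed sequences.*

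By induction, $u\mapsto z_n$ is nonexpansive for $N$. By Step 4, so is each $Q_i$. By Lemma 2.7, $f$ and $g$ are Lipschitz for $N$ with constants $a_f$ and $a_g$. Hence $Q_1fQ_2g$ is a contraction of the complete metric space $(\zeta,N)$, and (14) has exactly one solution.

Let $\{z_n\}$ be the anchored sequence of $f(y^*)$ for $(W_1,B_1)$, and let $\{\tilde z_n\}$ be that of $g(x^*)$ for $(W_2,B_2)$. Then $z_n\to x^*$ and $\tilde z_n\to y^*$. The projections written in (1) act on points of $\zeta$ and can be omitted. Thus
$$N(x_{n+1}-z_{n+1})\le(1-\beta_n)N(x_n-z_n)+\beta_na_f\big[N(y_n-\tilde z_n)+N(\tilde z_n-y^*)\big],$$
$$N(y_{n+1}-\tilde z_{n+1})\le(1-\beta_n)N(y_n-\tilde z_n)+\beta_na_g\big[N(x_n-z_n)+N(z_n-x^*)\big].$$
Put $s_n=\sqrt{a_g}\,N(x_n-z_n)+\sqrt{a_f}\,N(y_n-\tilde z_n)$. Then
$$s_{n+1}\le\big(1-(1-\sqrt{a_fa_g})\beta_n\big)s_n+o(\alpha_n).$$
Lemma 2.2(i) gives $s_n\to0$. Therefore $x_n\to x^*$ and $y_n\to y^*$. □

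The limits solve the classical variational inequalities, and hence the G-variational inequalities. By Lemma 2.8, they are also fixed by $\mathcal T_i$ and $\Lambda_i$ whenever those two mappings have a common fixed point.

**Corollary 3.5** *If, in addition, $\mathfrak F_i\times\mathfrak F_i\subseteq E(G)$ for $i=1,2$, then the limits in Theorem 3.4 satisfy*
$$x^*=P_{\mathfrak F_1}f(y^*),\qquad y^*=P_{\mathfrak F_2}g(x^*).\tag{18}$$
*In particular, the sequences converge to this pair under the hypotheses of* [14, Theorem 3.2], *with both step sizes in the range stated there.*

*Proof* The additional hypothesis gives $\mathfrak F_i-\mathfrak F_i\subseteq L$. By Proposition 3.3(i), $F_*[u]=\mathfrak F_i$ for every $u$. Thus $Q_i=P_{\mathfrak F_i}$ on $\zeta$.

Under the hypotheses of [14] the graph is complete, so $K=X$ and (G2) holds. Every self-mapping of $\zeta$ then preserves edges and is G-convex, and $G\text{-}VI=VI$. The G-contractions $f,g$ send loops to edges, so they map $\zeta$ into $\zeta$. The conditions on the weights in [14] consist of (C1), (C2) and bounded variation of $\{\delta_n\}$, $\{\eta_n\}$ and $\{\alpha_n\}$. They imply (C3) and (C4). □

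*Remark 1* The statement in [14] names the limits $P_{\mathfrak F_1}f(y_0)$ and $P_{\mathfrak F_2}g(x_0)$, whereas its proof arrives at (18). The statement also bounds only $\min\{\lambda_1,\lambda_2\}$, whereas the proof uses the bound for each step size. We follow the proof on both points.

We now show that (C4) cannot be weakened.

**Theorem 3.6** *There are data in $\mathbb R^3$, independent of the weights and satisfying all hypotheses of Theorem 3.4 other than* (d), *with the following property. For any weights satisfying* (C1)–(C3), *the sequences* (1) *converge to the pair* (14) *from every starting point if and only if* (C4) *holds.*

*Proof* Let $\zeta=\mathbb R^3$ and $E(G)=\{(x,y):y-x\in K\}$, where
$$K=\{v:v_2\ge0,\ v_3\ge0,\ v_1\ge v_2+v_3\}.$$
Since $K-K=\mathbb R^3$, conditions (G1) and (G2) hold. For $i=1,2$, take $\mathcal S_i=0$, $\Lambda_i=I$ and $\mathcal T_i=B$, where
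$$Bv=\big(v_1-\min\{v_2,v_3/2\},\ 0,\ v_3/2\big).$$
Along an edge with increment $v$, the minimum increases by some $m\in[0,v_2+v_3/2]$. The image increment $(v_1-m,0,v_3/2)$ belongs to $K$ and has norm at most $\|v\|$. So $B$ is G-nonexpansive. It is G-convex because $(1,0,0)\in K$ and the minimum is concave. Here $W_i=I$ and $\mathfrak F_i=\mathbb R\times\{(0,0)\}$. Let $f$ and $g$ be constant with value $u=(0,1,1)$.

We have $D=I-B$. The functional $\psi(v)=2v_1-v_2-v_3$ is nonnegative on $K$, and
$$\psi(Dv)=-|v_2-v_3/2|.\tag{19}$$
Thus $\psi\le0$ on $\Gamma$, and $(s,0,0)\in F[u]$ implies $s\ge-1$. Also $u-(-1,0,0)=D(0,1,2)\in\Gamma$. Hence $x^*=y^*=(-1,0,0)$.

Sufficiency of (C4) follows from Theorem 3.4. For necessity, take $x_0=u$ and suppose that $x_n\to x^*$. Write $x_n=(s_n,p_n,2\tilde p_n)$ and $\Delta_n=p_n-\tilde p_n$. By (1) and (19), the numbers $e_n=\psi(x_n-u)$ satisfy
$$e_0=0,\qquad e_{n+1}=(1-\beta_n)e_n+\mu_n(1-\alpha_n)|\Delta_n| .$$
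Since $e_n\to\psi(x^*-u)=0$, Lemma 2.2(i) shows that $\{|\Delta_n|\}$ is negligible.

The last two coordinates of (1) give
$$p_{n+1}-p_n=\mu_n(\alpha_n-p_n),\qquad\tilde p_{n+1}-\tilde p_n=\tfrac{\mu_n}2(\alpha_n-\tilde p_n-\alpha_n\tilde p_n).$$
Subtracting, we find
$$\alpha_n-p_n=\tfrac2{\mu_n}(\Delta_{n+1}-\Delta_n)+\Delta_n-\alpha_n\tilde p_n .$$
As $\tilde p_n\to0$, the sequence $\{|\alpha_n-p_n|\}$ is negligible. Condition (C4) now follows from
$$\alpha_{n+1}-\alpha_n=(\alpha_{n+1}-p_{n+1})-(1-\mu_n)(\alpha_n-p_n).\qquad\square$$

## 4 Examples

In both examples, $\zeta=\mathbb R^2$, $K=\{v:0\le v_2\le v_1\}$ and $E(G)=\{(x,y):y-x\in K\}$. This graph satisfies (G1) and (G2). It is not symmetric, it lacks Property G, and no vertex is adjacent to all others. We take $\Lambda_i=I$ and let $f$ and $g$ be constant with value $u=(0,1)$.

*Example 4.1* Let $\mathcal T_iv=(v_1,0)$, $\mathcal S_iv=(v_2,v_2)$ and $\lambda_i=1$. Under (C1)–(C4), both sequences converge to $(-\theta/(1+\theta),0)$, although the solution nearest to $u$ is $(0,0)$. Without (C3), they may diverge.

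*Solution.* For $v\in K$, we have $\langle\mathcal S_iv,v\rangle\ge2v_2^2=\|\mathcal S_iv\|^2$ and $W_iv=(v_1-v_2,0)\in K$. The mappings $W_i$ and $B_i$ are linear, so Theorem 3.4 applies with $\mathfrak F_i=\mathbb R\times\{0\}$. Note that $\mathcal S_i$ is not monotone. Nor is $W_i$ quasi-nonexpansive, since $W_i(1,-1)=(2,0)$.

Here $Dv=v_2(\theta,1+\theta)$, so $\Gamma=\{v:(1+\theta)v_1\le\theta v_2\}$. Formula (5) gives
$$Q_iv=\Big(v_1-\frac{\theta}{1+\theta}v_2,\ 0\Big).$$
For the last assertion, fix $\{\alpha_n\}$ and let $(\delta_n,\eta_n,\mu_n)$ alternate on successive blocks between two constant triples with different ratios $\eta/\mu$. By Theorem 3.4, the $j$th block can be taken so long that it ends within $1/j$ of the corresponding limit. The resulting sequence has two distinct cluster points.

*Example 4.2* For any weights satisfying (C1) and (C2), there are data satisfying the hypotheses of Theorem 3.4 on the mappings, except (b), for which $\{x_n\}$ diverges.

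*Solution.* Take $\mathcal S_i=0$ and $\mathcal T_iv=(v_1-h(v_2),0)$, where $h$ is nondecreasing and 1-Lipschitz with $h(0)=0$. Then $\mathcal T_i$ is G-nonexpansive and $\mathfrak F_i=\mathbb R\times\{0\}$. Start at $x_0=u$ and write $x_n=(s_n,p_n)$. This sequence is bounded, because $N(x_n)\le N(u)$. The numbers $p_n$ satisfy $p_{n+1}=(1-\mu_n)p_n+\beta_n$. They are positive, tend to zero, and do not depend on $h$.

Choose successive blocks $[m_j,n_j)$ on which $\sum\beta_n\ge j$, and let $t_j$ be the maximum of $p_n$ on the $j$th block. By starting each block late enough, we arrange that
$$t_{j+1}<\min_{m_j\le n<n_j}p_n,\qquad t_{j+1}<\frac1{jn_j}.$$
Let $\omega_j=1$ for odd $j$ and $\omega_j=0$ for even $j$. Define $h$ by $h(0)=0$, $h'=\omega_j$ on $(t_{j+1},t_j)$, and $h'=0$ elsewhere.

On the $j$th block, $|h(p_n)-\omega_jp_n|\le t_{j+1}$, and $e_n=s_n-\omega_j(p_n-1)$ satisfies
$$e_{n+1}=(1-\beta_n)e_n-\mu_n(1-\alpha_n)\big(h(p_n)-\omega_jp_n\big).$$
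Hence $|e_{n_j}|\le\exp(-j)|e_{m_j}|+1/j$, and so $s_{n_j}+\omega_j\to0$. Both $(0,0)$ and $(-1,0)$ are therefore cluster points of $\{x_n\}$.

## 5 Conclusion

Theorem 3.4 extends the convergence theorem of [14] from the complete graph to convex, Lipschitz connected graphs, for operators that are order-convex or order-concave. We record three points.

(1) Under the hypotheses of that theorem, the starting points are arbitrary and no edges between solutions are required. The limit is given by (5) and (14). It reduces to the metric projection formula when any two points of each solution set are joined in both directions.

(2) Given (C1)–(C3), condition (C4) is necessary and sufficient for convergence to that limit for all data covered by the theorem.

(3) Hypothesis (b) and condition (C3) cannot simply be omitted. We do not claim that either is necessary for an individual problem.
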